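\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{Constant Price of Anarchy without Predictions:\\ Symmetric Cost Sharing in Acyclic Networks with Doubling Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resource-aware cost-sharing protocol knows the network and its cost functions, but each edge sees only its own users. Gkatzelis, Kollias, Sgouritsa, and Tan showed that predicting the number of users with error $\delta$ yields a price of anarchy of $O(\delta+1)$ in symmetric games on series-parallel networks, and asked what can be achieved on more general networks. We answer this question for symmetric games on directed acyclic graphs. We consider pure Nash equilibria, protocols that may overcharge, and users drawn from a finite but arbitrarily large universe.

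Suppose that every cost function is positive, non-decreasing, and satisfies $c(2\ell)\le\beta c(\ell)$, as concave functions and polynomials with non-negative coefficients do. We give a stable protocol with price of anarchy at most $120\beta^{11}$ that uses \emph{no prediction at all}. In equilibrium, the load on one distinguished path acts as a prediction, and two of its users verify it. Conversely, on a fixed network with $83$ edges and convex monomial costs, and for a large enough universe, every stable protocol has price of anarchy $\Omega(\beta^{1/3})$, even if it is told the number of users up to an error of one. Hence the optimal guarantee is $\beta^{\Theta(1)}$ with or without such a prediction, and for unrestricted costs no bound in terms of the number of users and the prediction error exists.
\end{abstract}

\section{Introduction}

In a network cost-sharing game, each of $n$ users picks a path in a graph. An edge $e$ with $\ell$ users generates a cost $c_e(\ell)$, and a protocol decides what each of these users pays. The designer wants a protocol that is \emph{stable}, meaning that a pure Nash equilibrium always exists, and that has a small \emph{price of anarchy} (PoA), meaning that all such equilibria are nearly optimal. A \emph{resource-aware} protocol may be tailored to the graph and the cost functions, but the charges on an edge cannot depend on anything that happens on other edges. In particular, the protocol does not know $n$.

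This is a serious handicap even in \emph{symmetric} games, where all users have the same source and sink, because the optimal routing can change completely as $n$ varies. Constant bounds are known when the costs are convex or concave, in which case the optimal routings have a simple structure \citep{CGS17,CGLS20}. For other costs, even for a fixed charge plus a congestion term, prior work has given the protocol additional information. \citet{GPS21} assume that two of the users are known in advance, and obtain a constant PoA on parallel links when costs do not jump abruptly. \citet{GKST22} assume a prediction $\hat n$ of $n$, and obtain a PoA of $4\min\{\delta+1,n\}$ on series-parallel networks with arbitrary non-decreasing costs, where $\delta=|n-\hat n|$.

\citet{GKST22} name more general combinations of networks and costs as their main open direction. They show that their method breaks on the Braess graph, and they suggest a system of edge capacities that might replace it if one could implement it in equilibrium. This leads to the question that we study:

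\begin{center}
\emph{Beyond series-parallel networks, how much does a protocol need to know\\ about the demand in order to guarantee a small price of anarchy?}
\end{center}

\subsection{Our Results}

We consider symmetric games on directed acyclic graphs (DAGs) with positive non-decreasing costs. As in \citet{GKST22}, protocols may overcharge, and all charges count toward the cost of an equilibrium. The users come from a finite universe, whose size does not appear in our bounds. It turns out that the answer depends on how fast the costs grow. We call a cost function \emph{$\beta$-doubling} if $c(2\ell)\le\beta c(\ell)$ for all $\ell\ge1$.

\vspace{5pt}
\textbf{Games with Doubling Costs over Acyclic Networks (Section~\ref{sec:upper}).}
Our main result is a stable resource-aware protocol with PoA at most $120\beta^{11}$ on every DAG with $\beta$-doubling costs (Theorem~\ref{thm:main}). It uses no prediction, no prior, and no known users. Concave functions are $2$-doubling, polynomials of degree $d$ with non-negative coefficients are $2^d$-doubling, and the class is closed under sums. It therefore contains many functions that are neither convex nor concave, and different edges may have costs of different shapes. To our knowledge, no constant bound was known for this class even on parallel links.

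On parallel links, the same protocol achieves a PoA of $\beta^{O(1)}$ under the weaker condition $c(\ell+1)\le\beta c(\ell)$, which allows exponential growth (Theorem~\ref{thm:links}). This is the class for which \citet{GPS21} obtained a constant PoA using two known users. Our result removes that assumption.

The idea is to let the users produce the prediction. We fix a sequence of nearly optimal flows, one for each demand, and group them into \emph{levels} whose cost budgets grow geometrically. Using Seymour's nowhere-zero $6$-flow theorem, we arrange that the load of any used edge reveals the level. A cheapest path, the \emph{control path}, then announces a level through its loads. Two of its users, who are singled out only by their relative priority, check the announcement. The \emph{scout} leaves if she can find a used path of higher level. The \emph{auditor} pays the budget of the announced level, so she leaves if she can find a path of lower level, even one that she has to open herself.

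\vspace{5pt}
\textbf{The Limits of Predictions for General Costs (Section~\ref{sec:lower}).}
We then show that a polynomial dependence on $\beta$ is unavoidable, even with an almost perfect prediction. For each $\hat n\ge4$ we give a DAG with $10\hat n+43$ edges and costs proportional to $\ell^d$, so that $\beta=2^d$. If the universe is large enough, every stable protocol on this DAG has PoA $\Omega(\beta^{1/3}/\hat n^2)$ for some number of users in $\{\hat n-1,\hat n,\hat n+1\}$ (Theorem~\ref{thm:lower}). The protocol may overcharge and may depend on the identities of the users in any way.

Thus the guarantee of \citet{GKST22} for arbitrary costs does not extend to DAGs, by their suggested method or by any other: an exact prediction gives a PoA of $1$, while an error of one makes it unbounded. For polynomials of degree $d$, the two sections together show that the optimal PoA on DAGs is $2^{\Theta(d)}$.

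Our upper bounds concern pure equilibria only. The overcharged costs are not monotone in the load, and we make no claim about mixed equilibria, convergence, or computational efficiency. We have not optimized the constants.

\subsection{Related Work}

The design of cost-sharing protocols for good equilibria goes back to \citet{CRV10}. For protocols that are oblivious to the network, \citet{FH13} proved a lower bound that is linear in $n$, already on parallel links with concave costs. \citet{CS16} introduced resource-aware protocols. On parallel links, \citet{CGS17} gave constant bounds for convex and concave costs, and a lower bound of $\Omega(\sqrt n)$ for costs with hard capacities. Such costs are not doubling.

The closest results on DAGs are those of \citet{CGLS20}. For symmetric games they obtained a PoA of $2+\varepsilon$ on DAGs with concave costs, and a PoA of $1$ on series-parallel graphs with convex costs. For convex costs on DAGs they proved a lower bound of $\Omega(n)$ without overcharging, but only of about $1.18$ with overcharging. Theorem~\ref{thm:lower} shows that the PoA in the latter setting is unbounded.

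Predictions of the demand have also been used in coordination mechanisms, which modify the latencies of a congestion game \citep{CCSV25,CCSV26}. In that model all users of a resource experience the same latency. \citet{CCSV26} show that, in general congestion games, a mechanism that makes all equilibria optimal under a correct prediction cannot have bounded robustness. Our lower bound concerns a model with user-specific charges, needs only one source and one sink, and does not assume optimality under a correct prediction.

We borrow several ideas. Combining optimal solutions of geometrically increasing cost comes from \citet{GPS21} and \citet{GKST22}, and using special users to upset bad profiles comes from the enforcers of \citet{GPS21}. Edge weights that have the same sum on every path, and two users with opposite preferences, appear in the Never-Walk-Alone protocol of \citet{CGLS20}. That protocol places all users on one path, whereas we have to sustain flows on many paths and cannot rely on any particular user being present. Ramsey-type arguments were used against cost-sharing protocols by \citet{CS16}. Our lower-bound network is assembled from Braess graphs, the obstacle identified by \citet{GKST22}.

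\section{Preliminaries}\label{sec:prelims}

A network is a DAG $G=(V,E)$ with a source $s$ and a sink $t$, in which every vertex and edge lies on an $s$--$t$ path. Parallel edges are allowed, and ``path'' means $s$--$t$ path. Undirected series-parallel networks are a special case, since all of their simple $s$--$t$ paths traverse each edge in the same direction. Each edge has a non-decreasing real-valued cost function with $c_e(0)=0$ and $c_e(1)>0$. For $\beta\ge1$, a cost function is \emph{$\beta$-doubling} if $c(2\ell)\le\beta c(\ell)$ for all $\ell\ge1$, and \emph{$\beta$-bounded} if $c(\ell+1)\le\beta c(\ell)$ for all $\ell\ge1$.

\vspace{5pt}
\textbf{Flows.} A flow is a non-negative integral $s$--$t$ flow $f$, with value $|f|$ and cost $c(f)=\sum_e c_e(f_e)$. We identify a path with its incidence vector. Since $G$ is acyclic, a flow $f$ is a sum of $|f|$ paths. A circulation is an integral vector, with entries of either sign, that satisfies flow conservation at every vertex. We write $\OPT(n)$ for the minimum cost of a flow of value $n$.

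\vspace{5pt}
\textbf{Layers.} Fix a topological order $v_0=s,v_1,\dots,v_L=t$. An edge $e=(v_a,v_b)$ \emph{covers} the layers $I(e)=\{a+1,\dots,b\}$, and $x(e)=a+1$ is its first layer. Every path covers each layer $1,\dots,L$ exactly once.

\vspace{5pt}
\textbf{Cost-Sharing Protocol.} The players form a subset $N$, of size $n$, of a finite universe $\mathcal N$ of size $\nu$. Each player chooses a path. A resource-aware protocol specifies, for each edge $e$ and each possible set $N_e$ of its users, shares $\xi_e(i,N_e)\ge0$ for $i\in N_e$ that add up to at least $c_e(|N_e|)$. These functions may depend on the network, the costs, the universe, and the prediction if there is one, but not on $N$. A player minimizes the sum of her shares along her path.

\vspace{5pt}
\textbf{Equilibria and Price of Anarchy.} A profile is a pure Nash equilibrium (PNE) if no player can strictly lower her total share by changing her path. A protocol is \emph{stable} if a PNE exists for every $N$. The cost of a profile is the sum of all shares, including any overcharging. The PoA is the largest ratio of the cost of a PNE to $\OPT(n)$, over all non-empty $N$.

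\vspace{5pt}
\textbf{Positions.} Our protocol fixes an order on $\mathcal N$. The users of an edge then form a list with two ends, the \emph{top} and the \emph{bottom}. A user has \emph{position $p$ from an end} if she is the $p$th user counted from that end. Her share will depend only on her position and on the load. The total charge of an edge is therefore a function of its load alone, as in the overcharging model of \citet{GKST22}.

\section{Games with Doubling Costs over Acyclic Networks}\label{sec:upper}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
For symmetric games on any DAG with $\beta$-doubling costs, there is a stable resource-aware protocol with overcharging that uses no prediction and has price of anarchy at most $120\beta^{11}$.
\end{theorem}

We first construct the flows that the protocol aims for (Section~\ref{sec:plan}). We then define the protocol (Section~\ref{sec:mech}), show that it is stable (Section~\ref{sec:stable}), and describe all of its equilibria (Section~\ref{sec:structure}). The doubling condition enters only in the final estimate (Section~\ref{sec:poa}).

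Throughout, the \emph{control path} $P$ is a fixed shortest path for the lengths $c_e(1)$. Its edges are \emph{control edges}, and all other edges are \emph{ordinary}.

\subsection{Flows That Reveal Their Level}\label{sec:plan}

We want one flow for every value, grouped into levels, such that each used edge can read the level from its own load. Load thresholds alone do not achieve this. When the level changes, the value grows by only one, while the load of every used edge has to change. We therefore also move flow around cycles.

We use the following theorem of \citet{Seymour81}: \emph{if the underlying undirected multigraph of a directed graph has no bridge, then there is a circulation with all values in $\{\pm1,\dots,\pm5\}$.}

\begin{lemma}\label{lem:circ}
Let $H\supseteq P$ be the support of a flow. There is a circulation $Z$, supported in $H$, such that $-11\le Z_e\le17$ for all $e$, $Z_e\ge0$ for $e\in P$, and $Z_e\not\equiv0\pmod 6$ for $e\in H\setminus P$.
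\end{lemma}

\begin{proof}
Call an edge \emph{unavoidable} if it lies on every path of $H$. Every edge of $H$ lies on some path of $H$, so a bridge of $H$ separates $s$ from $t$. Hence every bridge is unavoidable and belongs to $P$. Applying Seymour's theorem to $H$ without its bridges gives a circulation $z$ with $|z_e|\le5$ that is non-zero on $H\setminus P$. An unavoidable edge is the only edge of $H$ that covers its layers, so $z$ vanishes on it.

Give capacity $2$ to the unavoidable edges and capacity $1$ to the other edges of $H$. Every $s$--$t$ cut has capacity at least $2$, so there is a feasible flow $\Phi$ of value $2$. The circulation $2P-\Phi$ is $0$ on unavoidable edges, is $1$ or $2$ on the other edges of $P$, and is $0$ or $-1$ on $H\setminus P$. So $Z=z+6(2P-\Phi)$ has the stated properties.
\end{proof}

\paragraph{The Plan.} The construction takes as input flows $X^1,X^2,\dots$, with supports $H_1,H_2,\dots$, such that
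\begin{equation}\label{eq:input}
X^1=4P,\qquad H_k\subseteq H_{k+1},\qquad X^k_e\ge4\ \text{ for all } e\in H_k .
\end{equation}
We choose these flows in Section~\ref{sec:poa}. Let $Z^k$ be the circulation of Lemma~\ref{lem:circ} for $H_k$, and fix a decomposition of $X^k$ into paths $Q^k_1,Q^k_2,\dots$. The first flow $S^k$ and the last flow $F^k$ of level $k$ are defined by
\[
S^1=P,\qquad F^k=S^k+6X^k+5P,\qquad S^{k+1}=F^k+P+Z^k .
\]
The \emph{planned flows of level $k$} are
\begin{equation}\label{eq:planned}
S^k+6(Q^k_1+\dots+Q^k_q)+uP,\qquad 0\le q\le|X^k|,\quad 0\le u\le5 .
\end{equation}
Since $3X^k_e\ge12$ on $H_k$, we have
\begin{equation}\label{eq:growth}
S^{k+1}\ge S^k+3X^k .
\end{equation}
So all of these vectors are flows, and $\supp S^{k+1}=\supp F^k=H_k$. Both $S^k$ and $F^k$ are non-decreasing in $k$, and they tend to infinity on $P$. Every $m\ge1$ is the value of exactly one planned flow, which we denote by $y(m)$.

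\begin{lemma}\label{lem:levels}
If $y_e(m)=y_e(m')>0$ for some edge $e$, then $y(m)$ and $y(m')$ have the same level.
\end{lemma}

\begin{proof}
The values that level $k$ gives to $e$ lie in $[S^k_e,F^k_e]$. If $e\in P$, these intervals are disjoint, since $S^{k+1}_e>F^k_e$.

Let $e$ be ordinary, and suppose it has a positive value at level $k$, so that $e\in H_k$. Its values at level $k$ are congruent to $S^k_e$ modulo $6$, and those at level $k+1$ are congruent to $S^k_e+Z^k_e\not\equiv S^k_e$. By \eqref{eq:growth}, its values at all later levels are at least $S^{k+2}_e\ge F^k_e-11+3X^{k+1}_e>F^k_e$.
\end{proof}

Fix $K$ such that $F^K_e\ge\nu$ for all $e\in P$. Only the levels $1,\dots,K$ will be used. For an ordinary edge $e$, call an integer $y\ge1$ \emph{legal} if some planned flow of level $k\le K$ has value $y$ on $e$, and set $\lambda_e(y)=k$. This is well defined by Lemma~\ref{lem:levels}. For a control edge $e$ and any $0\le y\le\nu$, set $\lambda_e(y)=\min\{k:y\le F^k_e\}$, which also agrees with the level of the planned flows. For both kinds of edges, the definitions and \eqref{eq:growth} give
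\begin{equation}\label{eq:range}
y\le F_e^{\lambda_e(y)},\qquad\text{and}\qquad \lambda_e(y)>j\ \Longrightarrow\ y\ge\max\{3X^j_e,\ F^j_e-11\}.
\end{equation}
For $e\in H_K$, let $\kappa(e)$ be the least $k$ with $e\in H_k$.

Finally, let $R_1,R_2,\dots$ list the paths $Q^1_1,Q^1_2,\dots$, then the paths $Q^2_1,Q^2_2,\dots$, and so on. Thus $R_1=\dots=R_4=P$. For $e\in H_K$, let $r(e)$ be the least $r$ with $e\in R_r$.

\begin{lemma}\label{lem:skeleton}
If $y$ is a planned flow of level at least $2$, then there is $J\ge4$ such that $R_1+\dots+R_J$ has the same support as $y$ and is at most $y-P$.
\end{lemma}

\begin{proof}
Write $y$ as in \eqref{eq:planned} and take $J=\sum_{j<k}|X^j|+q$. Both supports equal $H_{k-1}\cup Q^k_1\cup\dots\cup Q^k_q$. The difference between the two flows is $P+\sum_{j<k}(5X^j+6P+Z^j)+5(Q^k_1+\dots+Q^k_q)+uP$, which is at least $P$.
\end{proof}

\subsection{Cost-Sharing Mechanism}\label{sec:mech}

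Each unit of planned flow will be carried by four players, and the control path absorbs the remainder. We write
\[
n=4m+\rho\quad\text{with}\quad\rho\in\{-1,0,1,2\},\qquad a(\ell)=\lfloor(\ell+1)/4\rfloor,\qquad U^k=4F^k+2P .
\]
The intended loads are $4y(m)+\rho P$, and at level $k$ they are at most $U^k$.

\paragraph{Weights.} Let $\gamma=\min_e c_e(1)$. For each layer $x$ and each level $k\le K$, define
\[
\omega^k_x=4\sum_{e:\,x(e)=x}c_e(U^k_e)+\tau^k_x,\qquad\text{where }0<\tau^1_x<\dots<\tau^K_x<\gamma/L .
\]
We choose the numbers $\tau^k_x$ generically, so that the sums $\sum_x\omega_x^{k_x}$ are distinct for distinct vectors $(k_1,\dots,k_L)\in\{1,\dots,K\}^L$. This only requires avoiding finitely many hyperplanes. Let
\[
W^k_e=\sum_{x\in I(e)}\omega^k_x,\qquad W^k=\sum_{x=1}^L\omega^k_x .
\]
These weights are strictly increasing in $k$, and for fixed $k$ the weights $W^k_e$ add up to $W^k$ on every path. Moreover,
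\begin{equation}\label{eq:W}
W^k_e\ge4c_e(U^k_e),\qquad W^k\le5c(U^k).
\end{equation}
We also need a small constant, a large constant, and a small charge that \emph{decreases} with the level:
\[
\sigma=\frac{\gamma}{4L\nu},\qquad M=W^K+\gamma+\max_e c_e(\nu),\qquad \theta^k_e=\frac{\sigma}{W^K}\,\bigl(W^K_e-W^k_e\bigr).
\]
The charges $\theta^k_e$ are non-negative. They add up to at most $\sigma$ on any path, even if the level varies from edge to edge.

\paragraph{Prices.} The share of a user on edge $e$ is a \emph{fee} of $3\sigma|I(e)|$ plus a \emph{price}, which may be slightly negative. The fees add up to $3\sigma L$ on every path, so only the prices affect incentives. All prices that are not specified below are zero.

Consider a control edge $e$ with load $\ell\ge1$, and let $a=a(\ell)$ and $k=\lambda_e(a)$. The \emph{active} end is the top if $\ell$ is odd and the bottom if $\ell$ is even. The other end is \emph{passive}.
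\begin{enumerate}[label=(C\arabic*),leftmargin=3.2em]
\item If $\ell\le2$, position $1$ from the active end pays $c_e(\ell)$.
\item If $\ell\ge3$, position $1$ from the active end pays $\theta^k_e$, and position $a+1$ from the active end pays $W^k_e$.
\item If $\ell\ge2$, position $1$ from the passive end pays $-\sigma/L$.
\item For each ordinary edge $g\in H_K$ with $x(g)\in I(e)$, and for each of the two ends, the user in position
\[
a(\ell-1)+1+\bigl|\{r<r(g):e\in R_r\}\bigr|
\]
from that end pays a \emph{surcharge} of $2c_g(U^k_g)$, provided that she exists and has position at least $a+2$ from both ends. Surcharges on the same user add up.
\end{enumerate}
Now consider an ordinary edge $g$ with load $\ell\ge1$.
\begin{enumerate}[label=(O\arabic*),leftmargin=3.2em]
\item If $\ell=1$ and $g\in H_K$, the user pays $W_g^{\kappa(g)}$.
\item If $\ell=2$, the top user pays $-3\sigma$ and the other user pays $M$.
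\item If $\ell=4y$ with $y$ legal, position $y+1$ from each end pays $2c_g(\ell)$.
\item If $\ell=4y+1$ with $y$ legal and $k=\lambda_g(y)$, then, counting from each end, position $1$ pays $\theta^k_g$, positions $2,\dots,y$ pay $0$, and position $y+1$ pays $W^k_g$. The remaining $2y-1\ge1$ users pay $M$.
\item In all other cases, every user pays $M$.
\end{enumerate}

In equilibrium, the used ordinary edges will be in state (O3). Rules (O1) and (O4) specify what a player would pay for joining one more edge. Rule (C3) draws the first player from the active end onto the control path, where she becomes the scout. The ends alternate because the same load on a control edge can arise both in an equilibrium and after a deviation. Rule (C4) keeps the players who pay for ordinary edges from escaping to the control path.

\begin{lemma}\label{lem:basic}
The rules above define a resource-aware protocol with the following properties.
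\begin{enumerate}[label=(\alph*)]
\item On a control edge $e$ of level $k$, every price is at most $W^k_e$, and the surcharges add up to at most $W^k_e$.
\item Suppose that a player joins a control edge of load $\ell\ge1$, and obtains a position $p\le a(\ell)+1$ from the end that was active at load $\ell$. Then her price is $-\sigma/L$ if $p=1$, and $0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Every price is at least $-3\sigma$, so all shares are non-negative. In every state some user has a price of at least $c_e(\ell)$, by \eqref{eq:range}, \eqref{eq:W}, and the choice of $M$. So the shares cover the cost.

The users charged by (C1)--(C3) are distinct and pay no surcharge. The surcharges add up to at most $4\sum_{g:x(g)\in I(e)}c_g(U^k_g)\le W^k_e$. Since also $\theta^k_e\le\sigma\le W^k_e$ and $c_e(2)\le W^k_e$, part (a) follows.

For (b), the end in question is passive at load $\ell+1$. For all $\ell\ge1$ we have $a(\ell)+a(\ell+1)+2\le\ell+1$. So the position of the player from the new active end is $\ell+2-p\ge a(\ell+1)+2$, and (C1) and (C2) do not apply to her. Rule (C4) does not apply either, since $p\le a(\ell+1)+1$.
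\end{proof}

\subsection{Stability}\label{sec:stable}

\begin{lemma}\label{lem:stable}
The protocol is stable.
\end{lemma}

\begin{proof}
Suppose first that $m=0$ or that $y(m)$ has level $1$. Put all players on $P$. Each of them pays at most $W^1_e$ on each edge $e$. A deviation replaces some control edges by empty ordinary edges that cover the same layers, and each such edge $g$ has a price of at least $W^1_g$. So this profile is a PNE.

Now let $y=y(m)$ have level $k\ge2$, and take $J$ from Lemma~\ref{lem:skeleton}. Call the $m$ players nearest to each end of $N$ \emph{outer}, and the other $2m+\rho$ players \emph{inner}. We assign paths as follows.
\begin{itemize}
\item At each end, the $m$ outer players take a path decomposition of $y$, and the very first player takes $P$.
\item At each end, the first $J$ inner players take $R_1,\dots,R_J$, in this order.
\item The remaining inner players take a path decomposition of $2(y-R_1-\dots-R_J)+\rho P$, which is a flow by Lemma~\ref{lem:skeleton}.
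\end{itemize}
The loads are $\ell=4y+\rho P$, and every used edge has level $k$. An empty edge $g$ is not in $H_{k-1}$, so the price of opening it is at least $W^k_g$, and it is also at least $\gamma$. No edge has load $1$, so no deviation can earn the negative price in (O2).

\paragraph{Outer players.} The first player from the active end of the control edges pays $\theta^k_e$ on each edge of $P$. She would pay at least $\theta^k_g$ on any other edge $g$. These charges have the same sum on all paths, so she cannot gain. The first player from the passive end has a negative price on each edge of $P$, and would have a non-negative price on any other edge. Every other outer player pays $0$ on all of her edges. She cannot obtain a negative price, because the two extreme players occupy both ends of every control edge.

\paragraph{Inner players.} Suppose that an inner player changes her path. The edges that she drops and the edges that she adds cover the same layers, and her prices on the other edges do not change. We attribute what she saves to layers. On a dropped control edge $e$ she saves at most $W^k_e$, and we attribute at most $\omega^k_x$ of this to each $x\in I(e)$. On a dropped ordinary edge $g$ she saves either $0$ or $2c_g(\ell_g)\le\omega^k_{x(g)}$, and we attribute this to $x(g)$. It suffices to show that each added edge costs at least the amount attributed to its layers.

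Let $g$ be an added ordinary edge. If it is empty, its price is at least $W^k_g$. Otherwise her position is at least $y_g+1$ from both ends, so by (O4) her price is $W^k_g$ or $M$. Either way it is at least $\sum_{x\in I(g)}\omega^k_x$.

Let $e$ be an added control edge. Her price there is non-negative. The amount attributed to $I(e)$ comes from dropped ordinary edges $g$ with $x(g)\in I(e)$ on which she had position $y_g+1$ from some end. For such an edge $g$, she is the first inner user of $g$ from that end. By Lemma~\ref{lem:skeleton}, she is therefore the $r(g)$th inner player from that end. Her new position on $e$ from that end is
\[
y_e+1+\bigl|\{r<r(g):e\in R_r\}\bigr|,\qquad\text{where }y_e=a(\ell_e).
\]
This is the position named in (C4) at load $\ell_e+1$. Since $R_1=\dots=R_4=P$, her position is at least $y_e+5\ge a(\ell_e+1)+2$ from both ends. The level of $e$ at load $\ell_e+1$ is at least $k$. So for each such $g$ she pays a surcharge of at least $2c_g(U^k_g)\ge2c_g(\ell_g)$, as required.
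\end{proof}

\subsection{The Structure of Equilibria}\label{sec:structure}

We now fix an arbitrary PNE, with load vector $\ell$. We first show that its loads have the intended form, then that a scout and an auditor emerge, and finally that they force the levels to be consistent.

\begin{lemma}\label{lem:loads}
Every used ordinary edge is in state (O3). Consequently $\ell=4y+\rho P$ for a flow $y$ of value $m$, and $y_e=a(\ell_e)$ for every edge $e$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a), any player can switch to $P$ and pay a total price of at most $W^K<M-3\sigma L$. So nobody pays $M$, and every used ordinary edge is in state (O1) or (O3).

It remains to exclude (O1). If $n=1$, the player pays $c_e(1)$ on control edges and at least $4c_g(1)$ on ordinary edges, so she chooses $P$. Let $n\ge2$, and consider the top player of $N$. If she copies the path of another player, then all of her edges have load at least $2$. On each of them her price is a $\theta$-charge or is non-positive, so her total is at most $\sigma$. If that other player is alone on some ordinary edge, then by (O2) her total is at most $-2\sigma$. Her current total is at least $-\sigma$, since (C3) is the only negative price in the profile. So no other player is alone on an ordinary edge. If she were alone on an edge herself, her current total would be at least $\gamma-\sigma>\sigma$, which is also impossible.

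Thus all ordinary loads are multiples of $4$. Each layer is covered by exactly one control edge and carries total load $n$, so every control load is congruent to $\rho$ modulo $4$. Hence $y=(\ell-\rho P)/4$ is integral and non-negative, and it is a flow of value $m$.
\end{proof}

If $m=0$, then all players use $P$, and the cost is at most
\begin{equation}\label{eq:small}
\sum_{e\in P}c_e(2)+\gamma\le2c(U^1).
\end{equation}
Assume from now on that $m\ge1$. All control loads have the parity of $n$, so the same end is active on all used control edges. Number the players $1,\dots,n$ from this end, and count all positions from it. We call player $1$ the \emph{scout} and player $m+1$ the \emph{auditor}. The auditor exists because $n\ge4m-1$.

\begin{lemma}\label{lem:roles}
The paths of players $1,\dots,m$ add up to $y$. Both the scout and the auditor use $P$.
\end{lemma}

\begin{proof}
Let $i\le m$, and assume inductively that the paths of players $1,\dots,i-1$ add up to at most $y$. The remainder of $y$ is a flow of positive value. So there is a path on which player $i$ would have position at most $y_e$ on every edge $e$. By (C2), (O3), (O4), and Lemma~\ref{lem:basic}(b), her total price on this path would be at most $\sigma$. On the other hand, suppose that her current path contains an edge $e$ with $y_e$ earlier users. Then she has position $y_e+1$ there and pays at least $\gamma$, by (C1), (C2), or (O3). Her total is then at least $\gamma-\sigma>\sigma$, a contradiction. This completes the induction. Since $|y|=m$, the first $m$ paths add up to exactly $y$.

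It follows that the auditor has position $y_e+1$ on any edge $e$ that she uses or joins. Suppose that her path is $Q\ne P$. By switching to $P$ she saves at least $2\sum_{g\in Q\setminus P}c_g(1)$. On an edge $e\in P\setminus Q$ she pays $c_e(1)$ if it is empty, and at most $0$ otherwise, by Lemma~\ref{lem:basic}(b). As $P$ is a shortest path, $\sum_{e\in P\setminus Q}c_e(1)\le\sum_{g\in Q\setminus P}c_g(1)$. So the switch is profitable, and we conclude that the auditor uses $P$.

In particular, no control edge is empty. The scout pays $0$ on her ordinary edges, and by Lemma~\ref{lem:basic}(b) she would pay $-\sigma/L$ on each control edge that she joins. So she also uses $P$.
\end{proof}

By Lemma~\ref{lem:roles} we have $y\ge P$, so the used edges are exactly the support of $y$, and all control edges are governed by (C2). Write $\lambda_e=\lambda_e(y_e)$ for the level of a used edge, and let
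\[
T=\sum_{e\in P}W_e^{\lambda_e}
\]
be the total price of the auditor. By (C2), (O1), and (O4), her price on any path within $H_K$ would be the sum of
\begin{equation}\label{eq:auditor}
W_e^{\lambda_e}\ \text{ over its used edges,}\qquad\text{and}\qquad W_e^{\kappa(e)}\ \text{ over its empty edges.}
\end{equation}

\begin{lemma}\label{lem:sync}
For each layer $x$, all used edges that cover $x$ have the same level $\lambda(x)$. Moreover, the cost of the equilibrium is at most $4T$.
\end{lemma}

\begin{proof}
Let $Q$ be a path of used edges, and let $T_Q=\sum_{e\in Q}W_e^{\lambda_e}$. On $Q$ the auditor would pay $T_Q$, so $T_Q\ge T$. The scout would pay $\sum_{e\in Q}\theta_e^{\lambda_e}=\sigma(1-T_Q/W^K)$, and she currently pays $\sigma(1-T/W^K)$, so $T_Q\le T$. Hence $T_Q=T$. By the generic choice of the weights, $Q$ and $P$ have the same level in every layer. Every used edge lies on such a path $Q$, which proves the first claim. In particular, $T=\sum_x\omega_x^{\lambda(x)}$.

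The prices on a used ordinary edge $g$ add up to $4c_g(\ell_g)\le4c_g(U_g^{\lambda(x(g))})$. Summing over all $g$ with $x(g)=x$ gives at most $\omega_x^{\lambda(x)}$, so the ordinary edges contribute at most $T$. On the control edges the auditor pays $T$, the surcharges add up to at most $T$, and the scout pays at most $\sigma$. The fees add up to $3\sigma Ln$. Finally, $\sigma+3\sigma Ln\le\gamma\le T$.
\end{proof}

Different layers may still have different levels, and the equilibrium need not be a planned flow. However, the auditor's payment alone now controls the total cost, and we can bound that payment by offering her a random path.

\begin{lemma}\label{lem:bound}
If $|X^j|\ge m$, then the cost of the equilibrium is at most $30\,c(U^j)$.
\end{lemma}

\begin{proof}
If $j\ge K$, then $T\le W^K\le5c(U^j)$, and Lemma~\ref{lem:sync} gives the claim. So let $j<K$. Choose a path uniformly at random from the decomposition of $X^j$. We estimate the auditor's price \eqref{eq:auditor} on this path layer by layer.

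A layer $x$ contributes at most $\omega^j_x$, unless $\lambda(x)>j$ and the path covers $x$ with a used edge. In that case it contributes $\omega_x^{\lambda(x)}$. If $\lambda(x)>j$, then by \eqref{eq:range} every used edge $e$ covering $x$ has $X^j_e\le y_e/3$. The values $y_e$ of these edges add up to $m$. So the random path contains one of them with probability at most $m/(3|X^j|)\le1/3$.

The expected price is therefore at most $W^j+T/3$. The auditor has no profitable deviation, so $T\le W^j+T/3$. By Lemma~\ref{lem:sync} and \eqref{eq:W}, the cost is at most $4T\le6W^j\le30\,c(U^j)$.
\end{proof}

\subsection{Price of Anarchy}\label{sec:poa}

It remains to choose the flows $X^k$. Fix a parameter $A\ge2$. Let $n_1=1$ and $f^1=P$. For $k\ge2$, let $n_k$ be the largest $q\le\nu$ with $\OPT(q)\le A^{k-1}\OPT(1)$, and let $f^k$ be an optimal flow of value $n_k$. If $j$ is the least index with $n\le n_j$, then
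\begin{equation}\label{eq:opt}
c(f^k)\le A^{k-1}\OPT(1)\ \text{ for all }k,\qquad\text{and}\qquad A^{j-1}\OPT(1)\le A\cdot\OPT(n).
\end{equation}
The second inequality is immediate for $j\le2$. For $j\ge3$ it follows from $n>n_{j-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A=2\beta$ and $X^k=4(f^1+\dots+f^k)$. These flows satisfy \eqref{eq:input}, so the protocol is defined, and it is stable by Lemma~\ref{lem:stable}.

Let $j$ be as in \eqref{eq:opt}. Since $6P+Z^k\le6X^k$ for every $k$, the definition of the plan gives
\[
U^j\le48\sum_{k\le j}X^k=192\sum_{k\le j}(j-k+1)f^k .
\]
Using $\sum_{h\ge0}(h+1)2^{-h}=4$, we obtain $U^j_e\le\max_{k\le j}2^{10+j-k}f^k_e$ for every edge $e$. The doubling condition and \eqref{eq:opt} now give
\[
c(U^j)\le\sum_{k\le j}\beta^{10+j-k}c(f^k)\le2\beta^{10}A^{j-1}\OPT(1)\le4\beta^{11}\OPT(n).
\]
We have $|X^j|\ge4n_j\ge m$. By Lemma~\ref{lem:bound}, or by \eqref{eq:small} if $m=0$, every PNE costs at most $120\beta^{11}\OPT(n)$.
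\end{proof}

On parallel links, we can choose the flows so that the loads exceed the optimal ones only by additive terms. This lets us handle costs that grow exponentially.

\begin{theorem}\label{thm:links}
For games on parallel links with $\beta$-bounded costs, there is a stable resource-aware protocol with overcharging that uses no prediction and has price of anarchy at most $80\beta^{428}$.
\end{theorem}

\begin{proof}
Take $A=2\beta^{214}$ and $H_k=\supp(f^1+\dots+f^k)$. The flow $S^k$ depends only on $X^1,\dots,X^{k-1}$, so we may define recursively
\[
X^k_e=4+\Bigl\lceil\tfrac16\max\{0,\ f^k_e/4-S^k_e\}\Bigr\rceil\qquad\text{for }e\in H_k,
\]
and $X^k_e=0$ for $e\notin H_k$. These flows satisfy \eqref{eq:input}, so the protocol is stable. For $e\in H_k$ we have
\[
f^k_e/4+24\le F^k_e\le\max\{S^k_e,\ f^k_e/4\}+35,\qquad S^{k+1}_e\le F^k_e+18 .
\]
By induction, for each $e\in H_j$ there is $k\le j$ with $f^k_e>0$ and $F^j_e\le f^k_e/4+53(j-k+1)$. Then $U^j_e\le f^k_e+214(j-k+1)$. For $j$ as in \eqref{eq:opt}, it follows that
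\[
c(U^j)\le\sum_{k\le j}\beta^{214(j-k+1)}c(f^k)\le A^j\OPT(1)\le A^2\OPT(n).
\]

Consider a PNE with $m\ge1$; the case $m=0$ is covered by \eqref{eq:small}. There is only one layer, so by Lemma~\ref{lem:sync} all used links have the same level $\lambda$, and $T=W^\lambda$. Suppose that $\lambda>j$. Then every link of $H_j$ is used, since otherwise the auditor could open one at a price of at most $W^j<T$. By \eqref{eq:range}, we get $y_e\ge F^j_e-11\ge f^j_e/4+13$ for all $e\in H_j$. Hence $n\ge4m-1>n_j$, a contradiction. So $\lambda\le j$, and the cost is at most $4W^\lambda\le20\,c(U^j)\le80\beta^{428}\OPT(n)$.
\end{proof}

\section{The Limits of Predictions for General Costs}\label{sec:lower}

We now give the protocol a prediction $\hat n$. If the prediction is exact, a PoA of $1$ is easy to obtain on every DAG, by the penalty scheme that \citet[Section~3.1]{GKST22} describe for their setting. Take an optimal flow $f$ of value $\hat n$. Charge position $p$ from the top of edge $e$ the marginal cost $c_e(p)-c_e(p-1)$ if $p\le f_e$, and a prohibitive amount otherwise. Each player in turn has a path in what remains of $f$, so equilibria exist and all of them have load vector $f$. We show that an error of one changes the situation completely.

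\begin{theorem}\label{thm:lower}
For every $\hat n\ge4$ there are a DAG with $\mu=10\hat n+43$ edges and a number $\nu_0$ with the following property. For every $d\ge1$ there are costs $c_e(\ell)=b_e\ell^d$ such that, if $|\mathcal N|\ge\nu_0$, every stable resource-aware protocol has a PNE with $n\in\{\hat n-1,\hat n,\hat n+1\}$ players whose cost is at least
\[
\frac{\beta^{1/3}}{4\mu^2}\cdot\OPT(n),\qquad\text{where }\beta=2^d .
\]
\end{theorem}

Each of the three possible demands constrains the protocol in a different way. Demand $\hat n-1$ forces it to charge little on certain disjoint paths. Demand $\hat n$ forces it to charge moderately on two edges that cross between these paths. Demand $\hat n+1$ forces it to charge a lot for joining another player on certain guarded edges. Together, these constraints trap two players on the crossing edges when the demand is $\hat n-1$.

\paragraph{The Network.} Let $\Lambda=\beta^{1/3}$. An edge is \emph{light}, \emph{medium}, or \emph{heavy} if $b_e$ is $1$, $\Lambda$, or $\Lambda^2$, respectively. The \emph{base graph} (Figure~\ref{fig:lower}) has $\hat n-1$ light paths, which we call \emph{rails}. They are
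\[
s\,u_1u_2u_3u_4\,t,\qquad s\,v_1v_2\,t,\qquad s\,w_1w_2w_3w_4\,t,
\]
and $\hat n-4$ extra edges $(s,t)$. It also has six medium edges,
\[
(s,w_2),\quad(w_1,u_2),\quad(u_1,v_2),\quad(v_1,u_4),\quad(u_3,w_4),\quad(w_3,t).
\]
The \emph{guarded} edges are, in this order, the $\hat n-1$ light edges that leave $s$, then $(w_2,w_3)$, and then $(u_4,t)$, $(v_2,t)$, and $(w_4,t)$.

We replace each guarded edge $(z_0,z_7)$ by a \emph{gadget}. It consists of a light \emph{main line} $z_0z_1\cdots z_7$ with six new vertices, and two heavy edges $(z_1,z_4)$ and $(z_3,z_6)$. We then chain the gadgets together with heavy edges: from $s$ to the vertex $z_2$ of the first gadget, from $z_5$ of each gadget to $z_2$ of the next, and from $z_5$ of the last gadget to $t$. The resulting graph has $\mu$ edges. It is acyclic, since a topological order is given by $s$, the first $\hat n-1$ gadgets, $u_1,v_1,w_1,w_2$, the next gadget, $w_3,u_2,u_3,u_4,v_2,w_4$, the last three gadgets, and $t$. Paths without heavy edges correspond exactly to paths of the base graph, and we describe them in those terms.

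\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,scale=0.95,every node/.style={circle,draw,inner sep=1pt,minimum size=6mm,font=\small}]
\node (s) at (0,1.5) {$s$}; \node (t) at (10,1.5) {$t$};
\node (v1) at (1.7,3) {$v_1$}; \node (v2) at (8.3,3) {$v_2$};
\node (u1) at (1.7,1.5) {$u_1$}; \node (u2) at (4.2,1.5) {$u_2$};
\node (u3) at (5.8,1.5) {$u_3$}; \node (u4) at (8.3,1.5) {$u_4$};
\node (w1) at (1.7,0) {$w_1$}; \node (w2) at (3.9,0) {$w_2$};
\node (w3) at (6.1,0) {$w_3$}; \node (w4) at (8.3,0) {$w_4$};
\foreach \p/\q in {s/u1,s/v1,s/w1,w2/w3,u4/t,v2/t,w4/t} \draw[->,line width=1.6pt] (\p)--(\q);
\foreach \p/\q in {u1/u2,u2/u3,u3/u4,v1/v2,w1/w2,w3/w4} \draw[->] (\p)--(\q);
\foreach \p/\q in {s/w2,w1/u2,u1/v2,v1/u4,u3/w4,w3/t} \draw[->,dashed] (\p)--(\q);
\end{tikzpicture}
\caption{The base graph for $\hat n=4$. Solid edges are light, dashed edges are medium, and thick edges are guarded.}
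\label{fig:lower}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The rails show that $\OPT(\hat n-1)\le\mu$. The extra rails and the four paths
\[
s\,u_1v_2\,t,\qquad s\,v_1u_4\,t,\qquad s\,w_1u_2u_3w_4\,t,\qquad s\,w_2w_3\,t
\]
are edge-disjoint, so $\OPT(\hat n)\le\mu\Lambda$. These paths use every guarded edge. Replace each main line in this flow by the two routes $z_0z_1z_4z_5$ and $z_2z_3z_6z_7$, and add the chain edges. This gives a flow of value $\hat n+1$ with all loads at most $1$, so $\OPT(\hat n+1)\le\mu\Lambda^2$.

Suppose that every PNE with $\hat n-1$, $\hat n$, or $\hat n+1$ players costs at most $\alpha\cdot\OPT(n)$, for some $\alpha<\Lambda/(4\mu^2)$. These equilibria then cost less than $\Lambda$, $\Lambda^2$, and $\Lambda^3$, respectively. An edge with two or more users costs at least $2^d=\Lambda^3$, so in all of them the players use edge-disjoint paths.

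Order the universe arbitrarily. Color each player $i$ by recording, for every edge $e$, whether $\xi_e(i,\{i\})\le\alpha\mu$ and whether $\xi_e(i,\{i\})\le\alpha\mu\Lambda$. Color each pair $i<j$ by recording, for every edge $e$, whether $\xi_e(i,\{i,j\})\ge\Lambda^2/2$ and whether $\xi_e(j,\{i,j\})\ge\Lambda^2/2$. The number of colors depends only on $\mu$. By the pigeonhole principle and Ramsey's theorem, if $\nu_0$ is large enough, there are $\hat n+1$ players who all have the same color and whose pairs all have the same color. From now on we use only these players.

\paragraph{Demand $\hat n-1$.} A PNE exists and uses only light edges, so it occupies every rail. Hence on each light edge some lone user pays at most $\alpha\mu$. By the coloring:
\begin{enumerate}[label=(\roman*)]
\item\label{it:light} Every player pays at most $\alpha\mu$ when she is alone on a light edge.
\end{enumerate}

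\paragraph{Demand $\hat n$.} A PNE uses no heavy edge, so it uses all $\hat n$ base edges that leave $s$. The player on $(s,w_2)$ must continue along $(w_2,w_3)$. So the player at $w_1$ must take $(w_1,u_2)$ and $(u_2,u_3)$. The player at $u_1$ must then take $(u_1,v_2)$ and $(v_2,t)$, and the player at $v_1$ must take $(v_1,u_4)$. By the coloring:
\begin{enumerate}[label=(\roman*),start=2]
\item\label{it:medium} Every player pays at most $\alpha\mu\Lambda$ when she is alone on $(u_1,v_2)$ or on $(v_1,u_4)$.
\end{enumerate}

\paragraph{Demand $\hat n+1$.} A PNE uses all $\hat n+1$ edges that leave $s$ and all $\hat n+1$ edges that enter $t$. Each gadget has two entering edges, at $z_1$ and $z_2$, and two leaving edges, at $z_5$ and $z_6$. If both entering edges are used, then edge-disjointness forces the routes $z_1z_4z_5$ and $z_2z_3z_6$, and both leaving edges are used. Symmetrically, if both leaving edges are used, then the same routes are forced and both entering edges are used.

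We apply the first fact along the chain, starting from $s$. It covers the gadgets whose main lines start at $s$, and also the gadget of $(w_2,w_3)$, whose main line is entered by the player on $(s,w_2)$. We apply the second fact backwards from $t$ to the last three gadgets. So in every gadget some player $i$ takes $z_1z_4z_5$ and another player $j$ takes $z_2z_3z_6$.

Player $i$ pays at least $\Lambda^2$ on $(z_1,z_4)$, and she could take $z_1z_2z_3z_4$ instead. The edges $(z_1,z_2)$ and $(z_3,z_4)$ are empty. By \ref{it:light} and the equilibrium condition,
\[
\xi_{(z_2,z_3)}(i,\{i,j\})\ge\Lambda^2-2\alpha\mu\ge\Lambda^2/2 .
\]
Likewise, player $j$ could replace $(z_3,z_6)$ by $z_3z_4z_5z_6$, so $\xi_{(z_4,z_5)}(j,\{i,j\})\ge\Lambda^2/2$. One of these two inequalities concerns the earlier player of the pair, and the other concerns the later one. By the coloring:
\begin{enumerate}[label=(\roman*),start=3]
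\item\label{it:guard} A player who shares the main line of a gadget with exactly one other player pays at least $\Lambda^2/2$ on it.
\end{enumerate}

\paragraph{A bad equilibrium.} Take $\hat n-1$ players. Put one on $s\,u_1v_2\,t$, one on $s\,v_1u_4\,t$, one on the $w$-rail, and one on each extra rail. These paths are edge-disjoint and occupy every guarded edge. By \ref{it:light} and \ref{it:medium}, a player on a rail pays at most $\alpha\mu^2<\Lambda$, and each of the first two players pays at most $\alpha\mu^2+\alpha\mu\Lambda<\Lambda^2/2$.

All heavy edges are empty, so a deviation that uses one costs at least $\Lambda^2$. By \ref{it:guard}, a deviation in the base graph that uses a guarded edge of another player costs at least $\Lambda^2/2$. Neither kind is profitable, and we check that no other kind is.
\begin{itemize}
\item Every base path starts with a guarded edge or with $s\,w_2w_3$. So a player on an extra rail has no other option, and each of the first two players must keep her first edge.
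\item If the first player does not take $(u_1,v_2)$, she must end with $(u_4,t)$ or $(w_4,t)$. If the second player does not take $(v_1,u_4)$, she must end with $(v_2,t)$. All of these are guarded edges of other players.
\item The player on the $w$-rail can leave it only by $(s,w_2)$, $(w_1,u_2)$, or $(w_3,t)$. These are empty medium edges, and each costs at least $\Lambda$.
\end{itemize}
The profile is therefore a PNE. Its cost is at least $2\Lambda>\alpha\mu\ge\alpha\cdot\OPT(\hat n-1)$, a contradiction.
\end{proof}

The costs in Theorem~\ref{thm:lower} are convex and $2^d$-doubling, and the graph does not depend on $d$. Combining the theorem with Theorem~\ref{thm:main} gives the following.

\begin{corollary}
Consider symmetric games on DAGs, over a large enough finite universe.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary convex costs, no stable resource-aware protocol with a prediction has a PoA bounded by a function of $n$ and the error $\delta$, even with overcharging.
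\item For $\beta$-doubling costs, the optimal PoA is $\beta^{\Theta(1)}$ as $\beta\to\infty$. For polynomials of degree $d$ with non-negative coefficients, it is $2^{\Theta(d)}$ as $d\to\infty$. Both statements hold without a prediction, and they also hold with a prediction whose error is promised to be at most one.
\end{enumerate}
\end{corollary}

\section{Conclusion and Future Directions}

For symmetric games on acyclic networks, what a protocol can achieve is governed by the growth rate of the costs. If they are doubling, the users can be made to generate and verify the relevant information themselves, and a constant PoA needs no prediction. If they are unrestricted, even a prediction that is off by one gives no guarantee. The bound of \citet{GKST22} for arbitrary costs therefore depends on the restricted topology, and not only on the method used to prove it.

Several questions remain open. The exponents $1/3$ and $11$ are far apart. For $\beta$-bounded costs we have a constant bound only on parallel links, and we do not know whether one holds on all DAGs. Our protocol uses acyclicity through the layers, so it does not cover networks with directed cycles or general undirected networks. Finally, it eliminates bad profiles by making sure that some player wants to deviate from each of them, and we provide no potential function. It would be interesting to know how much predictions help with doubling costs when the protocol must also induce a potential game, or must perform well at mixed equilibria.

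\end{document}
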